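# Sharp lower bounds on the convergence factors of two fixed point iterative schemes for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Luo and Chen found optimal parameters, in special cases, for two schemes of Ali and Pan for the absolute value equation $Ax-|x|=b$. With those parameters both schemes become the Picard iteration. We fix $A$, allow any parameter matrix independent of $b$, and study the best local convergence factor $r_*(A)$, in the worst case over solutions without zero components. Let $\nu=\rho(A^{-1})<1$. For symmetric positive definite $A$ of order $n$, we prove
$$\Big|r_*(A)-\frac{\nu}{1+\sqrt{1-\nu^2}}\Big|\le C_\nu\Big(\max_i\,(A^{-1})_{ii}\Big)^{1/3}\ln(2n).$$
For finite difference Laplacians with $\nu$ fixed, the optimal factor therefore tends to the heavy-ball factor under mesh refinement, while the Picard factor stays at $\nu$. For symmetric positive definite matrices and nonsingular $M$-matrices, we also prove $r_*(A)\ge\tanh(n^{-1}\operatorname{artanh}\nu)$, which is best possible for all $n$ and $\nu$. When $\nu\le3/5$, the first scheme approaches this bound on suitable bidiagonal $M$-matrices, with a positive diagonal parameter and global convergence.

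**Keywords.** Absolute value equations; iterative method; convergence factor; optimal iteration parameter; lower bound

## 1. Introduction

This paper concerns the absolute value equation (AVE)
$$F(x):=Ax-|x|-b=0,\tag{1}$$
with data $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, where $|x|$ is taken componentwise. The equation is closely tied to the linear complementarity problem [11], and its theory and algorithms are surveyed in [7]. It has exactly one solution for each $b$ if $\|A^{-1}\|<1$ [11] or $\rho(|A^{-1}|)<1$ [15].

Write $A=D_A-L_A-U_A$, with $D_A$ diagonal and $L_A$, $U_A$ strictly lower and strictly upper triangular. Put
$$N_A=D_A-U_A+U_A^\top,\qquad M_A=L_A+U_A^\top .$$
Ali and Pan [1] used the splitting $A=N_A-M_A$ in two predictor-corrector schemes, which are Algorithms 3 and 4 of Liu, Luo and Chen [9]. Each has a scalar parameter $\lambda>0$ and a matrix parameter $E$.

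**Algorithm 1.** For $k=0,1,\dots$, set $y^{(k+1)}=A^{-1}(|x^{(k)}|+b)$ and
$$x^{(k+1)}=x^{(k)}-\lambda E\big[N_Ax^{(k)}-M_Ay^{(k+1)}-|x^{(k)}|-b\big].$$

**Algorithm 2.** For $k=0,1,\dots$, take the same $y^{(k+1)}$ and set
$$x^{(k+1)}=x^{(k)}+D_A^{-1}M_A\big(y^{(k+1)}-x^{(k)}\big)-\lambda EF(x^{(k)}).$$

By minimizing norm bounds, the authors of [9] obtained the optimal value $\lambda=1$ in two cases: Algorithm 1 with $E=N_A^{-1}$, and Algorithm 2 with $U_A=0$ and $E=D_A^{-1}$. They left the general case open. The original schemes take $E$ positive diagonal, but $N_A^{-1}$ is usually full, so we admit every real $E$.

By Lemma 2.1 below, both algorithms have the form
$$x^{(k+1)}=x^{(k)}-PF(x^{(k)}),\tag{2}$$
and both choices of [9] give the Picard iteration $P=A^{-1}$. The same happens for two other methods when norm bounds are minimized [10]; see also [5]. We ask how small the actual convergence factor can be made for a given $A$.

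Let $\mathcal S$ be the set of matrices $S=\operatorname{diag}(s_1,\dots,s_n)$ with $s_i=\pm1$, and define
$$G_S=I-P(A-S),\qquad r(A,P)=\max_{S\in\mathcal S}\rho(G_S),\qquad r_*(A)=\inf_{P\in\mathbb R^{n\times n}}r(A,P).$$
When it is below one, $r(A,P)$ is the worst local convergence factor of (2) at solutions without zero components. We assume throughout that

**(H)** $A$ is symmetric positive definite (SPD) or a nonsingular $M$-matrix, and $\nu:=\rho(A^{-1})<1$.

The Picard factor is then $\nu$. Set
$$T=A^{-1},\qquad \delta=\max_iT_{ii},\qquad \kappa=\frac{1+\nu}{1-\nu},\qquad \beta=\frac{\nu}{1+\sqrt{1-\nu^2}}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Our main result, Theorem 4.5, is that for SPD matrices
$$|r_*(A)-\beta|\le C_\nu\,\delta^{1/3}\ln(2n),\tag{3}$$
where $C_\nu$ depends only on $\nu$. The lower bound puts no restriction on the structure or the norm of $P$. The upper bound uses a full matrix $E$. Some smallness of $\delta$ is needed for $r_*(A)$ to be near $\beta$: over all matrices satisfying (H), the sharp lower bound is $\tanh(n^{-1}\operatorname{artanh}\nu)$.

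The number $\beta$ is the factor of Polyak's heavy-ball method [14]. Known optimality results for it concern methods that must handle a continuum of Hessians [3, 17]. Likewise, the optimality of the Picard iteration in [8] is a worst case over all contractions. These results do not apply here. The parameter may depend on $A$ in any way, and it faces only the $2^n$ matrices $A-S$. The intermediate matrices $A-\theta I$, $|\theta|<1$, are not among them, and Theorem 3.2 shows that this can matter a great deal.

We recover the intermediate matrices by averaging over random signs and tracking polynomial degrees. This adapts the symmetrization method for Boolean functions [12, 13]. Polynomial approximation was also used for optimization lower bounds in [3]. The closest predecessor of Section 3 is the bound $(\kappa^{1/p}-1)/(\kappa^{1/p}+1)$ of Arjevani, Shalev-Shwartz and Shamir [2] for $p$-step methods with simultaneously triangularizable coefficients. We borrow their evaluation of the characteristic polynomial at $1$, and their extremal polynomials.

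Section 2 contains auxiliary lemmas. Section 3 proves the bound in terms of $n$ and its sharpness, and Section 4 proves (3). Examples and conclusions follow in Sections 5 and 6.

**Notation.** We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{(k)}$ for the Schatten $k$-norm, and $\|x\|_A=(x^\top Ax)^{1/2}$. The spectral radius is $\rho(\cdot)$. The first coordinate vector is $e_1$, and $\mathbf 1$ is the vector of ones.

## 2. Preliminaries

We first reduce the two algorithms to (2).

**Lemma 2.1.** *Assume (H).*

*(a) Algorithms 1 and 2 coincide with (2) for $P=\lambda EN_AA^{-1}$ and $P=\lambda E+D_A^{-1}M_AA^{-1}$, respectively. In each case, every real $P$ arises from some real $E$.*

*(b) Suppose that the solution $x^*$ has no zero component, and let $S=\operatorname{diag}(\operatorname{sign}x^*)$. If $\rho(G_S)<1$, then the largest value of $\limsup_k\|x^{(k)}-x^*\|^{1/k}$ over starting points near $x^*$ is $\rho(G_S)$. Otherwise $x^*$ is not locally asymptotically stable. Every $S\in\mathcal S$ occurs for an open cone of vectors $b$.*

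*(c) $r(A,A^{-1})=\nu$.*

*Proof.* We have $x^{(k)}-y^{(k+1)}=A^{-1}F(x^{(k)})$. Since $|x^{(k)}|+b=(N_A-M_A)y^{(k+1)}$, the bracket in Algorithm 1 equals $N_A(x^{(k)}-y^{(k+1)})$. This gives the formulas for $P$. The matrix $N_A$ is nonsingular, because its symmetric part is the positive diagonal matrix $D_A$. Thus (a) holds.

For (c), $\rho(TS)\le\|T\|=\nu$ in the SPD case and $\rho(TS)\le\rho(|T|)=\nu$ in the $M$-matrix case. Equality holds at $S=I$. In particular, each $A-S$ is nonsingular.

Near $x^*$ we have $|x|=Sx$, so $x^{(k+1)}-x^*=G_S(x^{(k)}-x^*)$. The pattern $S$ occurs for all $b=(A-S)Su$ with $u>0$. This proves (b). ∎

All our lower bounds start from the identity
$$\det(I-G_S)=\det P\,\det(A-S).\tag{4}$$

**Lemma 2.2** (noncommutative Khintchine inequality [4]). *For real symmetric matrices $H_i$, independent uniform signs $\varepsilon_i$ and even $k\ge2$,*
$$\mathbb E\operatorname{tr}\Big(\sum_i\varepsilon_iH_i\Big)^k\le k^{k/2}\operatorname{tr}\Big(\sum_iH_i^2\Big)^{k/2}.$$

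**Lemma 2.3** (triple momentum method [18]; see also [6, Theorem 1 and (11)]). *There are constants $\alpha,\mu,\gamma,C$, depending only on $\nu$, with the following property. Let $f$ be $(1-\nu)$-strongly convex with $(1+\nu)$-Lipschitz gradient and $\nabla f(0)=0$. Then the iteration*
$$u_k=\xi_k+\gamma(\xi_k-\xi_{k-1}),\qquad \xi_{k+1}=\xi_k+\mu(\xi_k-\xi_{k-1})-\alpha\nabla f(u_k)\tag{5}$$
*satisfies $\|\xi_k\|\le C(1-\kappa^{-1/2})^k(\|\xi_0\|+\|\xi_{-1}\|)$.*

**Lemma 2.4.** *Let $\Phi_0$ be $C$-Lipschitz with $\|\Phi_0^k(z)\|\le C\tau_0^k\|z\|$ for all $k$ and $z$, and let $\tau>\tau_0$. There are $\eta,C'>0$, depending only on $C,\tau_0,\tau$, such that every map $\Phi$ with $\|\Phi(z)-\Phi_0(z)\|\le\eta\|z\|$ for all $z$ satisfies $\|\Phi^k(z)\|\le C'\tau^k\|z\|$.*

*Proof.* For $\eta\le1$ we have $\|\Phi(z)\|\le(C+1)\|z\|$. Induction then gives $\|\Phi^j(z)-\Phi_0^j(z)\|\le j\eta(C+1)^{j-1}\|z\|$. Choose $j$ with $C\tau_0^j\le\tau^j/2$, and then $\eta$ with $j\eta(C+1)^{j-1}\le\tau^j/2$. Now $\|\Phi^j(z)\|\le\tau^j\|z\|$, and we iterate this inequality. ∎

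## 3. A sharp lower bound for Algorithms 1 and 2 in every dimension

We begin with a bound that needs only (H).

**Theorem 3.1.** *Under (H),*
$$\operatorname{artanh}r_*(A)\ge\frac1{2n}\ln\frac{\det(A+I)}{\det(A-I)}\ge\frac1n\operatorname{artanh}\nu .$$

*Proof.* The matrix $B=A-\nu^{-1}I$ is singular, and it is positive semidefinite or an $M$-matrix. Its principal minors are therefore nonnegative. Hence $\det(B+tI)/t$ is positive and nondecreasing for $t>0$. Comparing $t=\nu^{-1}\pm1$ gives $\det(A+I)/\det(A-I)\ge\kappa$, which is the second inequality.

If $r=r(A,P)<1$, then $(1-r)^n\le|\det(I-G_S)|\le(1+r)^n$. Dividing (4) for $S=-I$ by (4) for $S=I$ gives
$$\frac{\det(A+I)}{\det(A-I)}\le\Big(\frac{1+r}{1-r}\Big)^n,$$
which yields the first inequality. ∎

Theorem 3.1 is sharp in both matrix classes. In part (b) below, the skew-symmetric part of $N_A$ lets Algorithm 1, with a diagonal parameter, come arbitrarily close to the best of all iterations (2).

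**Theorem 3.2.** *Let $n\ge2$, $0<\nu<1$, $\varepsilon>0$ and $\tau=\tanh(n^{-1}\operatorname{artanh}\nu)$.*

*(a) There is a positive diagonal $A$ of order $n$ with $\rho(A^{-1})=\nu$ and $r_*(A)\le\tau+\varepsilon$.*

*(b) If $\nu\le3/5$, there are an upper bidiagonal nonsingular $M$-matrix $A$ of order $n$ with $\rho(A^{-1})=\nu$ and a positive diagonal $E$ with the following property. Algorithm 1 with $\lambda=1$ converges for all $b$ and $x^{(0)}$, and $r(A,P)\le\tau+\varepsilon$.*

*Proof.* Let $W_{ij}=\tau\operatorname{sign}(j-i)$, a multiple of a sign matrix that is also an extremal example in [16]. The matrices $W\pm\tau\mathbf 1\mathbf 1^\top$ are triangular with constant diagonal $\pm\tau$.

Householder reduction gives an orthogonal $Q$ with $Qe_1=\mathbf 1/\sqrt n$ such that $K=Q^\top WQ$ is skew-symmetric and tridiagonal. After changing signs of columns of $Q$, its superdiagonal entries $w_j$ are nonnegative. Put $K_s=K+sn\tau e_1e_1^\top$. Then
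$$K_{\pm1}\text{ has only the eigenvalue }\pm\tau,\qquad \|K_s\|_F^2\le(2n^2-n)\tau^2\quad(|s|\le1).\tag{6}$$

Define $l_n=1$ and $l_j=1+w_j^2/l_{j+1}$. Let $R$ and $L$ be upper and lower bidiagonal, both with diagonal entries $\sqrt{l_j}$, and with
$$L_{j+1,j}=-R_{j,j+1}=w_j/\sqrt{l_{j+1}} .$$
Multiplication gives $RL=I-K$. Hence $e_1^\top(I-K)^{-1}e_1=1/l_1$, and by (6),
$$(1\mp\tau)^n=\det(I-K_{\pm1})=\det(I-K)\,(1\mp n\tau/l_1).$$
Since $\big(\frac{1+\tau}{1-\tau}\big)^n=\frac{1+\nu}{1-\nu}$, it follows that $n\tau=\nu l_1$.

Now reverse the factors, as in Rutishauser's LR step. The matrix $\Omega=LR$ is tridiagonal, with
$$\Omega_{11}=l_1,\qquad \Omega_{j+1,j+1}=l_{j+1}-\frac{w_j^2}{l_{j+1}},\qquad \Omega_{j+1,j}=-\Omega_{j,j+1}=w_j\sqrt{l_j/l_{j+1}} .$$
Because $Re_1e_1^\top L=l_1e_1e_1^\top$, we obtain
$$L^{-1}\big[I-\Omega(I-s\nu e_1e_1^\top)\big]L=K_s.\tag{7}$$

(a) Take $A=\operatorname{diag}(\nu^{-1},t,\dots,t)$ and $P=\Omega A^{-1}$. As $t\to\infty$, (7) gives $L^{-1}G_SL\to K_{s_1}$. Thus $r(A,P)\to\tau$ by (6).

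(b) Here $n\tau\le\operatorname{artanh}\nu\le\ln2$. So (6) gives $\|K_s\|\le\sqrt2\ln2<1$ for $|s|\le1$. In particular $w_j<1\le l_{j+1}$, and $\Omega$ has a positive diagonal.

Let $B$ be the upper triangular part of $\Omega$, including the diagonal. Set
$$Z=\operatorname{diag}\big((\nu l_1)^{-1/2},t,\dots,t\big),\qquad A=ZBZ,\qquad E=Z^{-2}.$$
Then $A$ is an upper bidiagonal nonsingular $M$-matrix with $A_{11}=\nu^{-1}$, so $\rho(A^{-1})=\nu$ for large $t$. Moreover $N_A=Z\Omega Z$. For every diagonal $\Delta$, Lemma 2.1(a) gives
$$Z\big[I-P(A-\Delta)\big]Z^{-1}=I-\Omega\big(I-B^{-1}Z^{-2}\Delta\big).$$
As $t\to\infty$, we have $B^{-1}Z^{-2}\to\nu e_1e_1^\top$. By (7),
$$L^{-1}Z\big[I-P(A-\Delta)\big]Z^{-1}L\to K_{\Delta_{11}},$$
uniformly for $\|\Delta\|\le1$. Taking $\Delta\in\mathcal S$ shows that $r(A,P)\to\tau$.

Finally, for every $x$ we have $|x|-|x^*|=\Delta(x-x^*)$ with some diagonal $\Delta$ satisfying $\|\Delta\|\le1$. For large $t$, each step therefore contracts the error by a fixed factor in the norm $\|L^{-1}Zx\|$. ∎

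**Remark 1.** The criteria of [9] cannot detect these gains. The two quantities minimized there are at least
$$\|I-PA\|+\|P\|\ge\min\{1,\|A^{-1}\|\},$$
where the inequality follows from $\|P\|\ge(1-\|I-PA\|)\|A^{-1}\|$.

## 4. The optimal convergence factor when the entries of $A^{-1}$ are small

The matrices in Theorem 3.2 have $\delta=\nu$. When $\delta$ is small, the mixed sign patterns, which Theorem 3.1 ignores, give a much stronger bound.

### 4.1. Lower bounds for all iteration parameters

For $\theta\in[-1,1]$, let $\mathbb E_\theta$ denote expectation over independent signs $s_i$ with mean $\theta$. It takes a polynomial of degree at most $k$ in the signs to a polynomial of degree at most $k$ in $\theta$.

For $d\ge1$ and continuous $g$, put
$$c_d(g)=\frac1\pi\int_0^\pi g(\cos\phi)\cos(d\phi)\,\mathrm d\phi .$$
Then $|c_d(g)|\le\max_{[-1,1]}|g|$. If $g$ is a polynomial, $c_d(g)$ is the coefficient of $z^d$ in $g\big((z+z^{-1})/2\big)$. Thus $c_d(\theta^k)\ge0$, and $c_d$ annihilates polynomials of degree less than $d$.

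Since $\nu=2\beta/(1+\beta^2)$, we have $1-\nu\cos\phi=|1-\beta\mathrm e^{\mathrm i\phi}|^2/(1+\beta^2)$. Expanding the logarithm of each side gives the first identity below, and differentiating it in $\nu$ gives the second:
$$\sum_{k\ge d}\frac{\nu^k}{k}c_d(\theta^k)=\frac{\beta^d}{d},\qquad \sum_{k\ge d}\nu^kc_d(\theta^k)=\frac{\beta^d}{\sqrt{1-\nu^2}}.\tag{8}$$

Define $g_k(\theta)=\mathbb E_\theta\operatorname{tr}(TS)^k$. The next lemma eliminates the parameter matrix.

**Lemma 4.1.** *Assume (H) and $r=r(A,P)<1$. For every $d\ge1$,*
$$\sum_{k\ge d}\frac{c_d(g_k)}{k}\le\frac{n\,r^d}{d(1-r)}.$$

*Proof.* Both $G_S$ and $TS$ are real with spectral radius below one, so $\det(I-G_S)$ and $\det(I-TS)$ are positive. Taking logarithms in (4) gives
$$\sum_{k\ge1}\frac{\operatorname{tr}(TS)^k}{k}=\ln\det(PA)+\sum_{k\ge1}\frac{\operatorname{tr}G_S^k}{k}\qquad(S\in\mathcal S).$$
Apply $\mathbb E_\theta$ and then $c_d$; the series converge uniformly.

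The entries of $G_S$ and $TS$ are affine in the signs, so the $k$th terms have degree at most $k$. Hence the constant and all terms with $k<d$ disappear. For the remaining terms on the right, use $|\operatorname{tr}G_S^k|\le nr^k$. ∎

**Theorem 4.2.** *Let $A$ be SPD with $\nu<1$, and put*
$$\Lambda=\ln\frac{8n}{1-\nu},\qquad \varepsilon=\frac{52\,\Lambda}{1-\nu}\Big(\frac\delta\nu\Big)^{1/3}.$$
*If $\varepsilon\le1$, then $r_*(A)\ge\beta\,\mathrm e^{-\varepsilon(1-\beta)}\ge\beta^{1+\varepsilon}$.*

*Proof.* Set
$$d_0=\frac{\Lambda}{\varepsilon(1-\beta)},\qquad k_0=\frac{5\Lambda}{\varepsilon(1-\nu)}=\frac5{52}\Big(\frac\nu\delta\Big)^{1/3},$$
and let $d$ be the least even integer with $d\ge d_0$. Since $d_0\ge\Lambda>2$, we have $\ln n\le d\le2d_0$.

*Step 1: the terms with $d\le k\le k_0$.* We claim that
$$c_d(g_k)\ge\tfrac12\nu^kc_d(\theta^k).\tag{9}$$
For odd $k$, the polynomial $g_k$ is odd, so both sides vanish. Let $k$ be even.

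Let $v_i$ be the columns of $T^{1/2}$. Then $\|v_i\|^2\le\delta$, $\sum_iv_iv_i^\top=T$, and
$$\operatorname{tr}(TS)^k=\operatorname{tr}(\theta T+Y)^k,\qquad Y=\sum_i(s_i-\theta)v_iv_i^\top .$$
Take independent copies $s_i'$ of the $s_i$, and independent uniform signs $\varepsilon_i$. Jensen's inequality, symmetry and Lemma 2.2 give
$$\mathbb E_\theta\|Y\|_{(k)}^k\le\mathbb E\Big\|\sum_i\varepsilon_i(s_i-s_i')v_iv_i^\top\Big\|_{(k)}^k\le n\,(4k\delta\nu)^{k/2}.$$
As $k\ge\ln n$, the right side is at most $\eta^k$ with $\eta=2\mathrm e\sqrt{k\delta\nu}$. As $k\le k_0$,
$$2k\eta/\nu\le4\mathrm e\,(5/52)^{3/2}<1/3.\tag{10}$$

Group the terms of $(\theta T+Y)^k$ by the number $m$ of factors $Y$:
$$g_k(\theta)=\theta^k\|T\|_{(k)}^k+\sum_{m=1}^k\theta^{k-m}q_m(\theta).$$
Each moment $\mathbb E_\theta(s_i-\theta)^j$ is a polynomial of degree at most $j$ with the parity of $j$. So $q_m$ is a polynomial of degree at most $m$ with the parity of $m$. Hölder's inequality for Schatten norms gives
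$$|q_m(\theta)|\le a_m:=\binom km\|T\|_{(k)}^{k-m}\eta^m\qquad(-1\le\theta\le1).$$

Substitute $\theta=(z+z^{-1})/2$. Then $q_m$ is a combination of $z^{-m},z^{-m+2},\dots,z^m$, and its coefficients have modulus at most $a_m$. Each of these powers occurs in $(2\theta)^m$ with coefficient at least one, and $\theta^{k-m}$ has nonnegative coefficients. Therefore
$$|c_d(\theta^{k-m}q_m)|\le2^ma_m\,c_d(\theta^k).$$
Summing over $m$, and using $\|T\|_{(k)}\ge\nu$ and (10), we find
$$c_d(g_k)\ge c_d(\theta^k)\,\|T\|_{(k)}^k\Big[2-\Big(1+\frac{2\eta}{\|T\|_{(k)}}\Big)^k\Big]\ge(2-\mathrm e^{1/3})\,\nu^kc_d(\theta^k).$$
This proves (9).

*Step 2: the terms with $k>k_0$.* Let
$$h(x)=\frac{\ln(1/x)}{1-x}=\int_0^1\frac{\mathrm dt}{t+(1-t)x}\qquad(0<x<1).$$
Then $h\ge1$, and $h(\beta)\le2h(\nu)$ because $\beta\ge\nu/2$. Hence
$$k_0\ln\frac1\nu=\frac{5\Lambda h(\nu)}{\varepsilon}\ge\Lambda+\frac{2\Lambda h(\beta)}{\varepsilon}\ge\Lambda+d\ln\frac1\beta .$$
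In other words, $\nu^{k_0}\le(1-\nu)\beta^d/(8n)$.

Since $|g_k|\le n\nu^k$, every $k$ satisfies $c_d(g_k)\ge\frac12\nu^kc_d(\theta^k)-2n\nu^k$. Using this for $k>k_0$, together with (8) and (9), gives
$$\sum_{k\ge d}\frac{c_d(g_k)}k\ge\frac{\beta^d}{2d}-\frac{2n\,\nu^{k_0}}{d(1-\nu)}\ge\frac{\beta^d}{4d}.$$

*Step 3: conclusion.* It suffices to consider $r=r(A,P)\le\beta$. Then $1-r\ge1-\nu$, and Lemma 4.1 gives
$$r^d\ge\frac{1-\nu}{4n}\beta^d\ge\mathrm e^{-\Lambda}\beta^d .$$
Thus $r\ge\beta\mathrm e^{-\Lambda/d}\ge\beta\mathrm e^{-\varepsilon(1-\beta)}$. The last assertion follows from $\mathrm e^{\beta-1}\ge\beta$. ∎

For $M$-matrices, the setting of [1], positivity replaces symmetry.

**Theorem 4.3.** *Let $A$ be an irreducible nonsingular $M$-matrix with $\nu<1$, and let $Tu=\nu u$ with $u>0$. Let $p_{\min}$ and $p_{\max}$ be the smallest and largest of the numbers $p_{ij}=T_{ij}u_j/(\nu u_i)$. If*
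$$d:=\Big\lfloor\sqrt{\frac{1-\nu^2}{2p_{\max}}}\Big\rfloor\ge1,$$
*then*
$$r_*(A)\ge\beta\Big(\frac{(1-\beta)\,p_{\min}}2\Big)^{1/d}.$$

*Proof.* The matrix $(p_{ij})$ is positive and stochastic. We have
$$g_k(\theta)=\nu^k\sum_{i_1,\dots,i_k}p_{i_1i_2}\cdots p_{i_ki_1}\,\theta^{\,o(i_1,\dots,i_k)},$$
where $o(\cdot)$ counts the indices that occur an odd number of times. Every term contributes nonnegatively to $c_d(g_k)$. Keep only those with distinct indices, for which $o=k$.

From any starting state, the first $k$ states of the Markov chain $(p_{ij})$ are distinct with probability at least
$$\max\{0,\,1-k^2p_{\max}/2\}\ge1-k\sqrt{p_{\max}/2}.$$
The closing factor $p_{i_ki_1}$ is at least $p_{\min}$. Hence
$$c_d(g_k)\ge np_{\min}\big(1-k\sqrt{p_{\max}/2}\,\big)\nu^kc_d(\theta^k).$$
By (8) and the choice of $d$,
$$\sum_{k\ge d}\frac{c_d(g_k)}k\ge np_{\min}\frac{\beta^d}{d}\Big(1-d\sqrt{\frac{p_{\max}}{2(1-\nu^2)}}\Big)\ge\frac{np_{\min}\beta^d}{2d}.$$
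For $r(A,P)\le\beta$, Lemma 4.1 now gives the claim. ∎

**Remark 2.** These bounds extend to the $m$-step schemes
$$x^{(k+1)}=\sum_{j=0}^{m-1}\big[B_jx^{(k-j)}-P_jF(x^{(k-j)})\big],\qquad \sum_jB_j=I,$$
with arbitrary constant matrices $B_j,P_j$. The block companion matrix $G_S$ has order $mn$, is affine in the signs, and satisfies (4) with $P=\sum_jP_j$. Lemma 4.1 therefore holds with $mn$ in place of $n$. Consequently, Theorem 4.2 holds with $\Lambda=\ln\frac{8mn}{1-\nu}$, and Theorem 4.3 holds with $p_{\min}/m$ in place of $p_{\min}$.

### 4.2. Iteration parameters that approach the lower bound

Although (2) is a one-step method, it can store a momentum term in directions where $A^{-1}$ is small.

**Theorem 4.4.** *Let $A$ be SPD with $\nu<1$. Let $t_1\ge\dots\ge t_n$ be the eigenvalues of $T$, let $1\le\ell\le n/2$, and put $\sigma=t_{\ell+1}$.*

*(a) There are $C,\sigma_0>0$, depending only on $\nu$, such that if $\sigma\le\sigma_0$, some $P$ with $\operatorname{rank}(P-A^{-1})\le2\ell$ satisfies*
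$$r(A,P)\le\beta+C\sigma^{1/3}.$$
*If also $\nu<1/\sqrt2$, then (2) with this $P$ converges for all $b$ and $x^{(0)}$.*

*(b) Let $1-\kappa^{-1/2}<\tau<1$. There are $C',\sigma_1>0$, depending only on $\nu$ and $\tau$, such that if $\sigma\le\sigma_1$, some $P$ with $\operatorname{rank}(P-A^{-1})\le2\ell$ satisfies*
$$\|x^{(k)}-x^*\|_A\le C'\tau^k\|x^{(0)}-x^*\|_A\qquad\text{for all }b,\ x^{(0)}\text{ and }k.$$

*Proof.* Let $X$ have as columns orthogonal eigenvectors of $T$, of lengths $\sqrt{t_1},\dots,\sqrt{t_n}$. Then $XX^\top=T$ and $X^\top AX=I$. Let $X_1$ consist of the first $\ell$ columns, and put $X_0=[X_1,\,0]\in\mathbb R^{n\times n}$. Thus $\|X\|=\|X_0\|=\sqrt\nu$ and $\|X-X_0\|=\sqrt\sigma$.

For real $\alpha,\mu,\gamma$, define
$$\omega=\begin{bmatrix}(1+\gamma)\alpha&\gamma-(1+\gamma)\mu\\ \alpha&1-\mu\end{bmatrix},\qquad \Gamma=(\omega\otimes I_\ell)\oplus I_{n-2\ell},\qquad P=X\Gamma X^\top .$$
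Then $P-A^{-1}=X(\Gamma-I)X^\top$ has rank at most $2\ell$.

Write $x=x^*+Xz$, so that $\|x-x^*\|_A=\|z\|$. Iteration (2) becomes
$$z\mapsto\Phi(z)=z-\Gamma\big[z-X^\top(|x^*+Xz|-|x^*|)\big].$$
Let $\Phi_0$ be the same map with $X_0$ in place of $X$. It is $(1+2\|\Gamma\|)$-Lipschitz, and
$$\|\Phi(z)-\Phi_0(z)\|\le2\|\Gamma\|\sqrt\sigma\,\|z\|.\tag{11}$$

Split $z=(u,v,w)$ with $u,v\in\mathbb R^\ell$. The map
$$u\mapsto u-X_1^\top(|x^*+X_1u|-|x^*|)$$
is the gradient of a function $f$, because $|t|$ is the derivative of $t|t|/2$. Its second term is $\nu$-Lipschitz and vanishes at zero, so $f$ satisfies the assumptions of Lemma 2.3.

The map $\Phi_0$ sends $w$ to zero, and sends $(u,v)$ to $(u,v)-(\omega\otimes I_\ell)(\nabla f(u),v)$. This is exactly (5) in the variables $u_k$ and $v_k=\xi_k-\xi_{k-1}$.

(b) Take $\alpha,\mu,\gamma$ from Lemma 2.3, and apply Lemma 2.4 using (11).

(a) Fix $\bar q\in(\beta,1)$ depending only on $\nu$. If $\nu<1/\sqrt2$, then $\beta<\sqrt2-1$, and we choose $\bar q<\sqrt2-1$. Put $q=\beta+\sigma^{1/3}$, with $\sigma_0$ so small that $q\le\bar q$. Take the heavy-ball parameters
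$$\alpha=1+q^2,\qquad \mu=q^2,\qquad \gamma=0.$$
Below, $C$ denotes constants depending only on $\nu$.

The matrix $X^{-1}G_SX=I-\Gamma(I-X^\top SX)$ differs by at most $C\sqrt\sigma$ in norm from
$$J=I-\Gamma(I-X_0^\top SX_0).$$
Diagonalize the symmetric matrix $X_1^\top SX_1$, whose eigenvalues $h$ lie in $[-\nu,\nu]$. This shows that $J$ is orthogonally similar to the direct sum of a zero block and the blocks
$$J_h=I_2-\omega\operatorname{diag}(1-h,1).$$
Each $J_h$ has trace $(1+q^2)h$ and determinant $q^2$. Furthermore,
$$2q-(1+q^2)\nu=\nu(q-\beta)(\beta^{-1}-q)>0,$$
and therefore
$$4q^2-(1+q^2)^2h^2\ge2q\nu(q-\beta)(\beta^{-1}-q)\ge2\nu(1-\beta)\,\sigma^{1/3}.$$
So $J_h$ has two nonreal eigenvalues of modulus $q$, at distance at least $\sigma^{1/6}/C$ from each other. Its spectral projectors thus have norm at most $C\sigma^{-1/6}$, and
$$\|(\zeta I-J)^{-1}\|\le\frac{C\sigma^{-1/6}}{|\zeta|-q}\qquad(|\zeta|>q).$$
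If $\zeta$ is an eigenvalue of $G_S$ with $|\zeta|>q$, then $1\le C\sqrt\sigma\,\|(\zeta I-J)^{-1}\|$. Hence $|\zeta|\le q+C\sigma^{1/3}$, which proves the bound on $r(A,P)$.

For global convergence, note that (5) now reads
$$\xi_{k+1}=(1+q^2)\big(\xi_k-\nabla f(\xi_k)\big)-q^2\xi_{k-1}.$$
Since $(1+q^2)\nu\le2q$, we get $\|\xi_{k+1}\|\le2\bar q\|\xi_k\|+\bar q^2\|\xi_{k-1}\|$. The iterates of $\Phi_0$ therefore decay with factor $(1+\sqrt2)\bar q$, which is below one when $\nu<1/\sqrt2$. After reducing $\sigma_0$, Lemma 2.4 and (11) finish the proof. ∎

By Lemma 2.1(a), these matrices $P$ are obtained with $\lambda=1$, from $E=PAN_A^{-1}$ in Algorithm 1 and from $E=P-D_A^{-1}M_AA^{-1}$ in Algorithm 2. Combining the two subsections gives the main result.

**Theorem 4.5.** *For each $\nu\in(0,1)$ there is a constant $C_\nu$ such that every SPD matrix $A$ of order $n$ with $\|A^{-1}\|=\nu$ satisfies*
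$$\beta-C_\nu\delta^{1/3}\ln(2n)\le r_*(A)\le\beta+C_\nu\delta^{1/3}.$$

*Proof.* Theorem 4.2 gives $r_*(A)\ge\beta-\varepsilon$ if $\varepsilon\le1$, and this is trivial if $\varepsilon>1$. The lower bound follows.

For the upper bound, apply Theorem 4.4(a) with $\ell=\lfloor n/2\rfloor$, noting that $\sigma\le\operatorname{tr}T/(\ell+1)\le2\delta$. If $n=1$ or $2\delta>\sigma_0$, then $\delta$ is bounded below in terms of $\nu$, and it suffices to enlarge $C_\nu$. ∎

## 5. Examples

The following examples are evaluated analytically.

**Example 5.1.** Discretize $-a\Delta u-|u|=f$ on the unit cube of $\mathbb R^D$, $D\le3$, with Dirichlet conditions and standard central differences of mesh size $h$. Choose $a$ so that $\|A^{-1}\|=\nu$ is fixed.

The eigenvalues of the discrete operator $-\Delta_h$ are indexed by vectors $j$ of positive integers and lie in $[4\|j\|^2,\pi^2\|j\|^2]$. The entries of its normalized eigenvectors have modulus at most $(2h)^{D/2}$. It follows that $\delta$ is $O(h)$, $O(h^2\ln(1/h))$ and $O(h^2)$ for $D=1,2,3$, respectively. Theorem 4.5 gives
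$$\lim_{h\to0}r_*(A)=\frac{\nu}{1+\sqrt{1-\nu^2}} .$$
Also $t_{\ell+1}=O(\ell^{-2/D})$ uniformly in $h$. By Theorem 4.4, a correction of $A^{-1}$ whose rank is independent of $h$ comes within any prescribed tolerance of this limit on all sufficiently fine meshes.

For $\nu=0.99$, the limit is about $0.868$. Asymptotically, the best parameter matrix needs about 14 times fewer iterations than the Picard choice $E=N_A^{-1}$, $\lambda=1$.

**Example 5.2.** Suppose that $A$ satisfies (H) and has real eigenvalues. The middle term in Theorem 3.1 is then the mean of $\operatorname{artanh}(1/t)$ over the eigenvalues $t$. By convexity, $r_*(A)\ge n/\operatorname{tr}A$.

The matrix of [9, Example 5.1] with $\mu=4$ is an $M$-matrix with diagonal $12$ and real eigenvalues above $12-2\sqrt3$. Hence
$$\frac1{12}\le r_*(A)\le\nu<\frac1{12-2\sqrt3}.$$
No parameter reduces the worst-case asymptotic iteration count by more than 14% compared with the Picard iteration.

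The matrix of [9, Example 5.2] is a triangular $M$-matrix with constant diagonal. When that constant exceeds one, we get $r_*(A)=\nu$. For this example, the parameters of [9] are exactly optimal among all real matrices.

## 6. Conclusions

For SPD matrices with fixed $\nu<1$ and $\delta\ln^3(2n)\to0$, the best local convergence factor of Algorithms 1 and 2, over all parameter matrices, tends to $\beta$. Under (H) alone, the sharp lower bound is $\tanh(n^{-1}\operatorname{artanh}\nu)$.

The constant in Theorem 4.2 is large, so that theorem is informative only for very small $\delta$. We do not know whether the factor $\ln(2n)$ in (3) is necessary. We also leave open whether a diagonal $E$ can approach $\beta$ in Example 5.1, and for which $\nu\ge1/\sqrt2$ a local factor near $\beta$ is compatible with global convergence.
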